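# Online Set Cover with Unknown Ratings

Claude

*Autonomous unpublished manuscript*

Keywords: Online Set Cover, Rating, Bayesian Learning, Optimal Stopping, Competitive Analysis, Randomized Rounding.

Abstract: In *Online Set Cover with Rated Subsets* (Markarian, 2022), an algorithm pays once to purchase a subset and pays a known rating cost whenever the subset serves a request. We study the problem when ratings must be learned by paying for services and reading their reviews. We assume that the priors are known and independent across subsets, and that a subset's expected rating cost does not grow with use. For request sequences fixed in advance, we give a randomized online algorithm that is $O(\log d\log(nd))$-competitive, up to an arbitrarily small additive constant, against the optimal adaptive policy that knows all requests. Here $n$ is the number of elements and $d$ is the maximum number of subsets containing an element. The ratio is independent of the number of requests, the priors, and the range of the costs. If each element is requested at most once, it improves to $O(\log d\log n)$, the bound for known ratings. Special cases include online versions of stochastic set cover and Pandora's box set cover, as well as Bayesian bandits with adversarially available arms. We also show that neither independence nor the condition on expected ratings can be dropped.

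## 1 INTRODUCTION

A rating summarizes services that somebody has already paid for. A company that assigns providers to clients therefore makes two decisions at once: who serves the present client, and which provider it will know more about afterwards. Trying an unfamiliar provider is worthwhile only if enough suitable clients arrive later, and the company does not know which clients will arrive.

These two uncertainties have largely separate theories. *Online Set Cover* (OSC) treats unknown demand for known providers (Alon et al., 2009). Markarian (2022) added service quality to it in *Online Set Cover with Rated Subsets* (OSC-RS). She gave a ratio of $O(\log d\log n)$, with an analysis in which each element arrives once, and noted that actual ratings do not stay fixed. Pandora's box (Weitzman, 1979), Bayesian bandits, and stochastic set cover (Goemans and Vondrák, 2006) treat unknown providers for known demand.

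We show that the two can be handled together. With independent providers that do not deteriorate in expectation, and polynomially many subsets, learning the ratings does not increase the order of the competitive ratio achievable in polynomial time for OSC.

## 2 ONLINE SET COVER WITH UNKNOWN RATINGS (OSC-UR)

There is a universe $U$ of $n$ elements and a collection of $m$ nonempty subsets, not necessarily distinct. Each element lies in at most $d$ subsets, so $m\le nd$. Subset $S$ has a subset cost $c_S\ge0$ and a hidden *record*. This is a sequence of $H$ random entries with finitely many possible values and a known joint distribution. Entries are uncovered in order.

- Purchasing $S$ costs $c_S$ and shows the first entry immediately. This entry determines the *true content* $\hat S\subseteq S$. The true contents cover $U$ with probability 1.
- Each assignment of $S$ to a request shows the next entry, a *review*, after the request has been served. It incurs a nonnegative rating cost, which is a known function of the entries of $S$ up to and including that review.

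Fewer than $H$ nonempty requests $R_1,R_2,\ldots\subseteq U$ arrive. The sequence is fixed in advance, and the bound $H$ may be arbitrarily large. Each request must be assigned on arrival to a collection of purchased subsets whose true contents cover it. The goal is to minimize the expected sum of subset and rating costs.

A subset is at *position* $j$ when $j$ of its entries have been seen. For $1\le j<H$, let $\mu_S(j)$ be the expected cost of its next assignment given these entries. This is its current rating. Put $\mu_S(0)=c_S$ and $\mu_S(H)=0$. We assume the following.

- **(A1)** The records of different subsets are independent.
- **(A2)** For $1\le j<H$, we have $\mathbb E[\mu_S(j+1)\mid\text{first }j\text{ entries}]\le\mu_S(j)$.

Condition (A2) holds whenever reviews are independent and identically distributed given a hidden quality, and each rating cost is a fixed function of its review. It also allows volume discounts. A bad review may still raise a rating cost by any factor.

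### 2.1 Our Contribution

Let Opt be the minimum expected cost of a policy that follows the same rules but knows the whole request sequence. It may adapt to every review and explore providers in preparation for later requests. We give an online algorithm with a polylogarithmic ratio against Opt. To our knowledge, none was known even when all rating costs are zero and only the true contents are uncertain.

A benchmark that also knows the records would be too strong. Take one element, a subset of cost $d$ that surely covers it, and $d-1$ unit-cost subsets that each cover it with probability $(\ln d)/(d-1)$. That benchmark pays at most 2 in expectation, while every policy pays $\Omega(d/\log d)$.

### 2.2 Relationships with Other Problems

OSC-UR contains the following problems.

- **OSC-RS and OSC.** These have deterministic records and constant ratings.
- **Online stochastic set cover.** All rating costs are zero. Goemans and Vondrák (2006) studied the offline problem, which has a logarithmic adaptive approximation (see Im et al., 2016).
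- **Online Pandora's box set cover.** A purchase reveals a price, which is paid at the first assignment only. Singla (2018) gave an offline $O(\log n)$-approximation, and Gupta et al. (2019) extended that framework to Markov chains.
- **Bayesian bandits with adversarial availability.** Subsets are arms, and a one-element request specifies the available arms. Work on sleeping bandits bounds additive regret (Kleinberg et al., 2010). Guha and Munagala (2013) approximate Bayesian policies for maximizing rewards under constraints known in advance.

Gupta and Levin (2020) extend OSC to submodular requirements with deterministic items. Adversarial arrivals have been combined with random outcomes in matching (Mehta and Panigrahi, 2012) and load balancing (Eberle et al., 2023).

For $m$ polynomial in $n$, every randomized polynomial-time algorithm for OSC has ratio $\Omega(\log m\log n)$ unless $NP\subseteq BPP$ (Korman, 2005). Levin (2026) proves an unconditional bound, weaker by a doubly logarithmic factor, when the set system is also revealed online.

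### 2.3 Competitive Ratio

Under (A1) and (A2), we obtain:

- $O(\log d\log(nd))$ for any number of requests (Theorem 1);
- $O(\log d\log N)$ if the total size of the requests is at most a known number $N$ (Theorem 2).

Both bounds have an arbitrarily small additive constant, which is unnecessary when subset costs are positive. In asymptotic bounds, $\log x$ means $\log_2(1+x)$.

The algorithm takes expected polynomial time when the records are given by explicit Markov chains. For $m$ polynomial in $n$, its ratio matches the order of Korman's conditional lower bound. Without (A1), the ratio can be $n/2$ even for $d=2$. Without (A2), it is unbounded (Proposition 1).

### 2.4 Algorithmic Techniques

We post prices on requested elements. For each subset, we ask how far it would have been worth exploring, given the prices posted so far and a random multiplier on its exploration cost. The multiplier plays the role of the exponential weights and rounding thresholds of Alon et al. (2006, 2009) and Buchbinder and Naor (2009).

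Prices must react to reviews, but the reviews we receive depend on the rounding. The usual independence between the fractional solution and its rounding is therefore lost. We restore it by allowing prices to depend only on a *published* part of each record. Publication is controlled by the largest multiplier, regardless of the multiplier actually drawn. Exploring in small blocks then removes the dependence on the number of requests.

Decomposition into single-arm problems goes back to Whittle (1988) and is central to Guha and Munagala (2013). Lemma 5 adapts the fair-game arguments of Weber (1992) and Dumitriu et al. (2003). The counting in Lemma 4 is in the spirit of Clarkson and Shor (1989), and the final recurrence follows the style of Im et al. (2016).

## 3 TRANSFORMATION OF OSC-UR INSTANCE

We view each record as a path in a tree whose *nodes* are its possible prefixes. A quantity indexed by a position $j$ is evaluated at the node of depth $j$ on this path. We also index such quantities directly by nodes. Put $\hat S(0)=\emptyset$ and $\hat S(j)=\hat S$ for $j\ge1$.

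**Monotone Costs.** Let $\mathcal F_S(j)$ be the information consisting of the first $j$ entries of $S$, all other records, and all random choices of the algorithm. For $1\le j\le H$, define

$$\xi_S(j)=\sum_{h=j}^{H-1}\Big(\mu_S(h)-\mathbb E[\mu_S(h+1)\mid\mathcal F_S(h)]\Big).$$

**Observation 1.** *The sequence $\xi_S(j)$ is nonnegative and nonincreasing. If $W\ge0$, $J\ge1$, and $W\mathbf 1[J=j]$ is $\mathcal F_S(j)$-measurable for every $j$, then*

$$\mathbb E[W\xi_S(J)]=\mathbb E[W\mu_S(J)].$$

*Proof.* The summands are nonnegative by (A1) and (A2). Their conditional expectations telescope to $\mathbb E[\xi_S(j)\mid\mathcal F_S(j)]=\mu_S(j)$. Multiply by $W\mathbf 1[J=j]$ and sum over $j$. □

In expectation, an assignment made at position $j$ can therefore be charged either $\mu_S(j)$ or $\xi_S(j)$.

**Stopping Problems.** Fix a starting position $s_S$ and a *published position* $a_S\ge s_S$, which will only increase. Nonnegative price vectors $w_r$ on $U$ are posted over a continuous time $r$. Write $w(A)=\sum_{e\in A}w(e)$. For $j\ge s_S$, define

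$$C_S(j)=\sum_{h=s_S}^{j-1}\mu_S(h),\qquad g_S(j,w)=\big(w(\hat S(j))-\mu_S(j)\big)^+ .$$

These are the cost of exploring to position $j$ and the gain available there at prices $w$.

Let $L=\lceil\log_2(d+1)\rceil$. At *level* $\ell\in\{0,\ldots,L\}$, the payoff for stopping at $j$ is

$$Y_S^\ell(j)=\int g_S(j,w_r)\,dr-\ell\, C_S(j).$$

The integral runs over the prices posted so far, which are treated as constants. Let $V_S^\ell$ be the maximum expected payoff of a stopping rule that starts at the published node.

A node is *$\ell$-final* if it has depth $H$, or if stopping there is strictly better than every rule that continues. Let $\tau_S^\ell\ge a_S$ be the position of the first $\ell$-final node from the published node onwards.

**Observation 2.** *The rule $\tau_S^\ell$ attains $V_S^\ell$. It never decreases as prices are posted and entries are published. For $\ell\ge1$,*

$$\mathbb E[C_S(\tau_S^\ell)\mid\text{published node}]\le V_S^{\ell-1}-V_S^\ell. \tag{1}$$

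*Proof.* Optimality follows by backward induction. For fixed $w$, the sequence $g_S(j,w)$ is a submartingale. For $j\ge1$ this follows from (A2) and Jensen's inequality, and $g_S(0,w)=0$. Posting more prices thus adds at least as much to the expected payoff of continuing as to that of stopping. A nonfinal node stays nonfinal, which proves monotonicity. Using $\tau_S^\ell$ at level $\ell-1$ gives (1). □

## 4 ONLINE ALGORITHM

Fix any $B_0>0$. The algorithm works in *epochs* $i=0,1,\ldots$, with budget $B=B_i=2^iB_0$. Set

$$D=18LB,\qquad \delta=\frac Bm,\qquad \gamma_\ell=\frac{2^{\ell-1}}{2^L-1}\quad(1\le\ell\le L).$$

The $\gamma_\ell$ sum to 1, with $\gamma_1\le1/d$ and $\gamma_L\ge1/2$. Let $\alpha\ge2$ be the least integer such that

$$32nd^2(K+1)^2\le\exp\Big(\frac{\alpha-2}{4}\Big),\qquad\text{where }K=288(\alpha+1)Lm. \tag{2}$$

Since $m\le nd$, we have $\alpha=O(\log(nd))$.

Let $u_S$ denote the actual position of $S$. At the start of an epoch, the algorithm sets $s_S=a_S=u_S$ and discards all earlier prices. It also draws independent levels $\ell_S$ from the distribution $\gamma$. We write $\tau_S=\tau_S^{\ell_S}$. Each request $R$ is processed in two phases.

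**Phase 1.** The algorithm posts prices for one unit of time, as follows.

Whenever $a_S=0$ and the root of $S$ is not $L$-final, it purchases $S$ if necessary and sets $a_S=1$. Call $S$ *open* if $a_S\ge1$ and its published node is not $L$-final. Let $R'$ be $R$ minus the true contents of the open subsets. For each node $v$ of $S$ of positive depth, put

$$\pi_S(v)=\sum_{\ell=1}^L\gamma_\ell\Pr[\tau_S^\ell\text{ stops at }v\mid\text{published node}].$$

The algorithm solves the linear program

$$\begin{aligned}
\min\quad&\sum_{S,v}\mu_S(v)x_{S,v}+\sum_{S:\,a_S\ge1}\mu_S(a_S)z_S+16Dz_0\\
\text{s.t.}\quad&\sum_{S,v:\,e\in\hat S(v)}x_{S,v}+\sum_{S:\,e\in\hat S(a_S)}z_S+z_0\ge\alpha\qquad(e\in R'),\\
&0\le x_{S,v}\le\pi_S(v),\qquad z\ge0.
\end{aligned}$$

Here $z_S=0$ if $a_S=0$. The dual maximizes

$$\alpha w(R)-\sum_{S,v}\pi_S(v)g_S(v,w)$$

over vectors $w\ge0$ supported on $R'$, subject to

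$$w(\hat S(a_S))\le\mu_S(a_S)\ \text{ for all }S,\qquad w(R)\le16D. \tag{3}$$

The algorithm posts an optimal $w$. Write $P=w(R)$.

**Observation 3.** *Both the optimal value and $\sum_{S,v}\pi_S(v)g_S(v,w)$ are at most $\alpha P$. An optimal primal solution can be chosen so that:*

1. *$x_{S,v}>0$ implies $\mu_S(v)\le P$;*
2. *$P<16D$ implies $z_0=0$;*
3. *$z_S>0$ implies $x_{S,a_S}\ge1/2$.*

*Proof.* The two quantities are nonnegative and sum to $\alpha P$. Items 1 and 2 follow from complementary slackness. For open $S$, we may set $z_S=0$. For any other $S$ with $a_S\ge1$, we have $\pi_S(a_S)\ge\gamma_L\ge1/2$. Move mass from $z_S$ to $x_{S,a_S}$ until the former is zero or the latter reaches its bound. □

Such solutions are chosen by a fixed rule. They are recomputed whenever a node ceases to be final at some level or an entry is published. By Observation 2, this happens finitely often.

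If the *total price* $\int w_r(U)\,dr$ of the epoch reaches $D$, the epoch ends immediately with an *overflow*.

**Phase 2.** The algorithm picks a uniformly random moment of the unit of time just completed. We call the state at that moment the *snapshot*. The quantities $\tau_S,\pi,x,z,R',P$ below are those of the snapshot. If $P=16D$, the epoch ends with a *failure*.

Otherwise, exploration is rounded up to a whole block of cost $\delta$:

$$k_S=\lceil C_S(\tau_S)/\delta\rceil,\qquad b_S=\max\{j\le H:C_S(j)\le k_S\delta\}.$$

The first $j$ entries determine $C_S(j+1)$, so $b_S\ge\tau_S$ is a stopping rule. In particular, the algorithm can tell whether $u_S<b_S$.

If $\tau_S$ stops at a node $v$ of positive depth, then $S$ is *selected* with probability $x_{S,v}/\pi_S(v)$, using a fresh coin. Call $S$ a *witness* for $e$ if $e\in\hat S(b_S)$ and $\mu_S(b_S)\le2P$.

The algorithm purchases every unpurchased $S$ with $b_S\ge1$. Among the purchased subsets whose true contents meet $R$, it chooses:

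- **(a)** those that are open at the end of Phase 1;
- **(b)** those with $u_S<b_S$;
- **(c)** those with $z_S>0$;
- **(d)** those with $u_S\ge b_S$ that are selected;
- **(e)** all witnesses for elements left uncovered by (a)–(d).

Rule (e) uses only entries already seen, because a witness with $u_S<b_S$ would have covered the element under (b).

If an element is still uncovered, no assignment is made and the epoch ends with a failure. Otherwise, the chosen subsets serve $R$, and $a_S$ increases by one for each subset of type (a). Thus $a_S\le u_S$ always holds.

Algorithm 1: Online Algorithm for OSC-UR.

```
On request R:
  Phase 1. Post prices for one unit of time,
           using published entries only.
  Phase 2. Take a random snapshot and choose
           subsets by rules (a)-(e).
  On overflow or failure, start the next epoch
           and process R again.
  Otherwise serve R and publish one more entry
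           of each subset of type (a).
```

## 5 COMPETITIVE ANALYSIS

The *ideal run* of an epoch is obtained by ignoring failures. It continues to post prices and publish entries until an overflow or the end of the input. Snapshots, selections, and witnesses are defined in it from the full records. An overflowing request has a snapshot only if its random moment precedes the overflow. The actual epoch follows a prefix of the ideal run.

In Observation 4 and Lemmas 1–5, we condition on the history at the start of the epoch.

**Observation 4.** *Condition on the snapshot moments and on the entries published up to a snapshot, or up to the end of the ideal run. The records, the levels, and the selection coins remain independent. Each record has its conditional distribution given its published node, and the levels and coins have their original distributions.*

*Proof.* Prices and publication decisions in the ideal run are deterministic functions of earlier published entries. The conditioning therefore fixes a prefix of each record and imposes no other restriction on records, levels, or coins. Apply (A1). □

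Let $P_t$ be the value of $P$ at the snapshot of request $t$, or zero if there is none. The snapshot moments are uniform and independent of the prices, so

$$\mathbb E\sum_tP_t\le D. \tag{4}$$

**Phase 1 - Analysis.** We first bound the exploration that the prices can induce.

**Lemma 1.** *In the ideal run, $V_S^L$ is a martingale starting at zero, even conditional on all other records. At every level $\ell$, a publication does not increase $V_S^\ell$ in expectation.*

*Proof.* Initially there are no gains, so all values are zero. While prices are posted, there are two cases. If $S$ is open, then $w(\hat S)=0$ and it gains nothing. Otherwise $\tau_S^L=a_S$, and $g_S(a_S,w)=0$ by (3). Prices therefore leave $V_S^L$ unchanged.

A publication replaces $V_S^\ell$, in expectation, by the value of continuing for at least one step. This is at most $V_S^\ell$. Equality holds for $\ell=L$, since publications occur only at nodes that are not $L$-final. By (A1), conditioning on other records does not affect these expectations. □

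**Lemma 2.** *At the end of the ideal run, $\mathbb E\sum_SC_S(\tau_S)\le(\alpha+1)D$.*

*Proof.* Let $\Psi=\sum_S\sum_{\ell=1}^L\gamma_\ell V_S^\ell$. Between recomputations the optimal rules are fixed, so $\Psi$ grows at rate $\sum_{S,v}\pi_S(v)g_S(v,w)\le\alpha P$. By Lemma 1, its final expectation is at most $\alpha D$.

Since $\gamma_{\ell+1}=2\gamma_\ell$,

$$\sum_S\sum_{\ell=1}^L\gamma_\ell(V_S^{\ell-1}-V_S^\ell)=\gamma_1\sum_SV_S^0+\Psi-2\gamma_L\sum_SV_S^L.$$

By (1) and Observation 4, the expectation of the left side bounds the quantity in the lemma. The last term has expectation zero. Finally, $V_S^0\le\int w_r(S)\,dr$, so $\gamma_1\sum_SV_S^0\le\gamma_1dD\le D$. □

**Phase 2 - Analysis.** Consider a snapshot with $P<16D$. Call $e\in R'$ *exposed* if it lies in no $\hat S$ with $z_S>0$. Rules (a) and (c) cover all other requested elements. Put $x_S(e)=\sum_{v:\,e\in\hat S(v)}x_{S,v}$. Every exposed element satisfies

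$$\sum_Sx_S(e)\ge\alpha,\qquad x_S(e)\le1. \tag{5}$$

By Observation 4, the events "$S$ is selected and $e\in\hat S(\tau_S)$" are conditionally independent, with probabilities $x_S(e)$.

**Lemma 3.** *The expected cost of an epoch is at most $(5\alpha+4)D$.*

*Proof.* Charge purchases and assignments of type (b) by $\mu_S(u_S)$. They occur at distinct positions, all below the value of $b_S$ computed at the end of the ideal run. Since $C_S(b_S)\le C_S(\tau_S)+\delta$, Lemma 2 bounds their expected cost by $(\alpha+1)D+B$.

Charge every other assignment by $\xi_S(u_S)$. We bound this by $\xi_S$ at an earlier position, extend the sum to the ideal run, and then apply Observation 1.

For type (a), use position $a_S$. Each such assignment advances $a_S$, and $a_S\le\tau_S$ at the end. The expected total is at most $(\alpha+1)D$.

For type (c), use the position $a_S$ of the snapshot. By Observation 3, the expected charge per snapshot is at most $2\alpha P$.

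For type (d), use position $\tau_S$. The expected charge per snapshot is at most $\sum_{S,v}x_{S,v}\mu_S(v)\le\alpha P$.

For type (e), use position $b_S$, where a witness has $\mu_S(b_S)\le2P$. Subset $S$ is used for $e$ only if $e$ is exposed and no other selected subset covers it. By (5), this has conditional probability at most $\exp(1-\alpha)$. The expected charge per snapshot is thus at most $2ndP\exp(1-\alpha)\le P$, by (2).

Sum these bounds using (4) and $B\le D$. □

Call the ideal run *safe* if, at every snapshot, $P<16D$ and every exposed element has at least two witnesses. One witness suffices to avoid failure. The second is needed in Lemma 6.

**Lemma 4.** *The ideal run is unsafe with probability at most $3/16$.*

*Proof.* By (4), some snapshot has $P=16D$ with probability at most $1/16$. Since $K\delta=16(\alpha+1)D$, Lemma 2 and the monotonicity of $\tau_S$ show that some $k_S$ ever exceeds $K$ with probability at most $1/16$.

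At a snapshot, $S$ is a witness for $e$ with conditional probability at least $x_S(e)/2$. Indeed, with probability at least $x_S(e)$, the rule $\tau_S$ stops at a node $v$ with $e\in\hat S(v)$ and $\mu_S(v)\le P$. From there, (A2), optional stopping, and Markov's inequality give $\mu_S(b_S)\le2P$ with probability at least $1/2$.

Fix $e$. Define the *value* of $S\ni e$ to be $\mu_S(b_S)$ if $e\in\hat S(b_S)$, and infinity otherwise. It depends only on the record of $S$ and on $k_S$. The witnesses are exactly the subsets of value at most $2P$.

Now fix $S_1,S_2\ni e$, possibly equal, and $k_1,k_2\in\{0,\ldots,K\}$. Let $\theta$ be the value that $S_2$ would have with index $k_2$. Let $t^*$ be the first snapshot, if any, at which

$$k_{S_1}\ge k_1,\qquad e\text{ is exposed},\qquad 2P<\theta.$$

Whether $t^*=t$ is determined by the information in Observation 4 at snapshot $t$, together with the levels and records of $S_1$ and $S_2$. Given all this, the other subsets are witnesses independently, with probabilities summing to at least $(\alpha-2)/2$. Their number $X$ satisfies

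$$\Pr[X\le1]\le2\,\mathbb E[2^{-X}]\le2\exp(-(\alpha-2)/4).$$

The events $t^*=t$ are disjoint. The same bound therefore applies to the event that $t^*$ exists and $e$ has at most one witness at $t^*$. There are at most $nd^2(K+1)^2$ choices of $(e,S_1,S_2,k_1,k_2)$. By (2), the probability that any of these events occurs is at most $1/16$.

It remains to show that these events cover all other unsafe runs. Suppose all indices stay at most $K$, and an exposed $e$ has at most one witness at snapshot $t$. The vector $(k_S)_{S\ni e}$ is nondecreasing. Let $t_1$ be the first snapshot at which it equals its value at $t$.

Choose $S_1$ whose index first reaches its value at $t$ at snapshot $t_1$, and call that index $k_1$. Choose $S_2$ with the second smallest value at $t$, and let $k_2$ be its index. Such a subset exists by (5). Then $2P_t<\theta$, so $t_1\le t^*\le t$. All values are the same at $t^*$ as at $t$, and $2P_{t^*}<\theta$. Hence $e$ has at most one witness at $t^*$. □

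**Comparison with the Optimum.** Fix a deterministic optimal policy and run it on the same records. Let $O_t$ be the collection it assigns to $R_t$, and let $\nu_S$ be its final position in $S$. Put

$$\Gamma=\sum_S\sum_{j<\nu_S}\mu_S(j).$$

Then $\mathbb E\Gamma=\mathrm{Opt}$. The policy assigns $S$ at positions $1,\ldots,\nu_S-1$, so Observation 1 also gives

$$\mathbb E\sum_t\sum_{S\in O_t}\xi_S(\nu_S)\le\mathrm{Opt}. \tag{6}$$

For an epoch with budget $B$, halt this policy just before its sum of charges $\mu_S(j)$ would exceed $B$. Let $\sigma_S$ be the resulting positions. Both $\nu_S$ and $\sigma_S$ are stopping times for $\mathcal F_S(\cdot)$, and they coincide when $\Gamma\le B$. Define, over the ideal run,

$$Q=\sum_S\int g_S(\sigma_S,w_r)\,\mathbf 1[a_S<\sigma_S\text{ at time }r]\,dr.$$

**Lemma 5.** $\mathbb EQ\le LB$.

*Proof.* Fix $S$ and condition on all other records. Then $\sigma_S$ is a stopping rule for the record of $S$, and it is known whether $\sigma_S\le s_S$. In that case $S$ contributes nothing.

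Otherwise, stop the ideal run when $a_S$ reaches $\sigma_S$ or when the run ends, whichever is first. At this point $\sigma_S$ is an admissible rule in the definition of $V_S^L$. Its payoff is $Q_S-LC_S(\sigma_S)$, where $Q_S$ is the contribution of $S$ to $Q$. Lemma 1 and optional stopping give

$$0=\mathbb EV_S^L\ge\mathbb E[Q_S-LC_S(\sigma_S)].$$

Remove the conditioning on the other records and sum over $S$. The truncation ensures that $\sum_{S:\,\sigma_S>s_S}C_S(\sigma_S)\le B$. □

For a request $t$ in the ideal run of epoch $i$, put

$$\varphi_{i,t}=\sum_{S\in O_t}\mu_S(\max\{a_S,\nu_S\}),$$

with $a_S$ taken at the start of its Phase 1. The maximum stays fixed during that phase, because $\nu_S\ge1$ and $a_S$ can only change from 0 to 1.

Consider $S\in O_t$. If $a_S\ge\nu_S$, then $w(\hat S)\le\mu_S(a_S)$ by (3). Otherwise, $w(\hat S)\le\mu_S(\nu_S)+g_S(\nu_S,w)$. Since $O_t$ covers $R_t$ and each request is priced for at most one unit of time,

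$$\Gamma\le B_i\quad\Longrightarrow\quad\text{total price}\le Q+\sum_t\varphi_{i,t}. \tag{7}$$

Let $\Phi_i$ be $\varphi_{i,t}$ for the first request of epoch $i$. Let $\Phi_i'$ be the sum of $\varphi_{i,t}$ over the other requests of its ideal run if that run is safe, and zero otherwise. Both are zero if the epoch does not occur.

**Lemma 6.** *We have $\sum_i\mathbb E\Phi_i'\le\mathrm{Opt}$ and $\sum_iB_i\Pr[\Phi_i\ge B_i]\le2\,\mathrm{Opt}$.*

*Proof.* Let $A_{i,t,S}$ be the event that:

- epoch $i$ starts at a request before $t$, and its ideal run reaches $t$;
- at each of its earlier snapshots, $P<16D$ and every exposed element has a witness other than $S$.

This event holds whenever request $t$ contributes to $\Phi_i'$. It implies that request $t-1$ is actually served in epoch $i$. For fixed $t$ and $S$, the events are therefore disjoint over $i$.

Deciding $A_{i,t,S}$ requires no entry of $S$ beyond position $a_S$. Consequently,

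$$A_{i,t,S}\cap\{S\in O_t\}\cap\{\max\{a_S,\nu_S\}=j\}$$

is $\mathcal F_S(j)$-measurable. Observation 1 gives

$$\mathbb E\big[\mathbf 1[A_{i,t,S},\,S\in O_t]\,\mu_S(\max\{a_S,\nu_S\})\big]\le\mathbb E\big[\mathbf 1[A_{i,t,S},\,S\in O_t]\,\xi_S(\nu_S)\big].$$

Summing over $i,t,S$ and using (6) proves the first claim.

For the second, let $f_t=\sum_{S\in O_t}\mu_S(\max\{u_S,\nu_S\})$, with $u_S$ taken when the algorithm first receives request $t$. Put $f_t=0$ if it never does. Observation 1 and (6) give $\mathbb E\sum_tf_t\le\mathrm{Opt}$.

If epoch $i$ starts at request $t$, only purchases have occurred since that request arrived, so $\Phi_i=f_t$. The budgets that are at most $f_t$ sum to at most $2f_t$. Hence $\sum_iB_i\mathbf 1[\Phi_i\ge B_i]\le2\sum_tf_t$. □

**Theorem 1.** *Assume (A1) and (A2). For every $B_0>0$ and every fixed request sequence, Algorithm 1 serves all requests with probability 1, at expected cost*

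$$O(\log d\log(nd))\cdot(\mathrm{Opt}+B_0).$$

*If all subset costs are positive, choosing $B_0=\min_Sc_S$ removes the additive term.*

*Proof.* Let $q_i$ be the probability that epoch $i$ occurs. Given that it occurs, Lemmas 4 and 5 show that its ideal run is safe and has $Q<16LB_i$ with probability at least $3/4$.

In that case, another epoch can start only after an overflow, when the total price is $18LB_i$. By (7), this requires $\Gamma>B_i$, $\Phi_i\ge B_i$, or $\Phi_i'\ge B_i$. Therefore

$$q_{i+1}\le\tfrac14q_i+\Pr[\Gamma>B_i]+\Pr[\Phi_i\ge B_i]+\Pr[\Phi_i'\ge B_i].$$

Multiply by $B_{i+1}=2B_i$ and sum over $i<I$. Using $\sum_iB_i\Pr[\Gamma>B_i]\le2\,\mathrm{Opt}$, Lemma 6, and Markov's inequality, we obtain

$$\sum_{i\le I}B_iq_i\le B_0+\tfrac12\sum_{i\le I}B_iq_i+10\,\mathrm{Opt}.$$

Thus $\sum_iB_iq_i\le2B_0+20\,\mathrm{Opt}$. In particular $q_i\to0$, so all requests are served with probability 1. By Lemma 3, the expected cost is at most

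$$18L(5\alpha+4)(2B_0+20\,\mathrm{Opt}).$$

The last statement holds because $\mathrm{Opt}\ge\min_Sc_S$ as soon as there is a request. □

**Theorem 2.** *Assume (A1) and (A2), and suppose a bound $N\ge\sum_t|R_t|$ is known. Then a variant of the algorithm satisfies Theorem 1 with the factor $O(\log d\log N)$. If each element is requested at most once, the factor is $O(\log d\log n)$.*

*Proof.* Use $\alpha=\lceil2\ln(32N)\rceil$ and omit rule (e). In the analysis, call $S$ a witness for $e$ if it is selected and $e\in\hat S(\tau_S)$. Such a subset covers $e$ under rule (b) or (d).

By (5), an exposed element has at most one witness with conditional probability at most $2\exp(-\alpha/2)\le1/(16N)$. A union bound over the requested elements, together with (4), replaces Lemma 4.

Condition (2) was used only in that lemma and for rule (e). Lemma 6 still applies: a witness ensures coverage, and whether a subset is a witness does not depend on the unpublished entries of other subsets. The remaining proofs are unchanged. □

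Theorem 2 gives ratio $O(\log d\log n)$ for online stochastic set cover and online Pandora's box set cover, where an element needs to be covered only once.

**Running Time.** Suppose each record is a path in an explicit layered Markov chain with rational data, whose state determines the position, the true content, and $\mu_S$. For example, good-or-bad reviews with a Beta prior need $O(H^2)$ states per subset. Let $M$ be the total number of states and $T$ the number of requests.

Finality depends only on the state, and nodes with the same state can be merged in the linear program. An epoch thus solves $O(LM+T)$ programs of polynomial size. Between recomputations, all stopping and continuation values are affine in time, so backward induction finds the next change. The bound on $\sum_iB_iq_i$ gives $O(\log(2+\mathrm{Opt}/B_0))$ epochs in expectation. The expected running time is therefore polynomial in the input length, including that of $B_0$.

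**Necessity of the Assumptions.**

**Proposition 1.** *If (A1) is dropped, there are instances with $d=2$ and any even $n$ on which every online algorithm has ratio at least $n/2$. If (A2) is dropped, no ratio depending only on $n$ and $m$ is possible.*

*Proof.* In both constructions, subset costs are zero, $\hat S=S$, and purchases reveal nothing.

For the first, take elements $e_h,e_h'$ for $1\le h\le p=n/2$. Element $e_h'$ lies in two singleton subsets. A fair coin, independent for each $h$, gives one of them rating cost 0 and the other $2p$. Element $e_h$ lies in a free singleton and in an *informant* singleton of rating cost 1, whose first review reveals that coin. Each record satisfies (A2).

Request $\{e_1,\ldots,e_p\}$ and then $\{e_h'\}$, for a uniformly random $h$. Knowing $h$ gives $\mathrm{Opt}\le1$. An online algorithm that assigns $j$ informants to the first request pays at least $j+(1-j/p)p=p$ in expectation. Some fixed $h$ therefore forces expected cost at least $p$.

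The second construction is the usual obstruction for online matching. Take subsets $\{e_0,e_1\}$ and $\{e_0,e_2\}$. Each costs 1 at its first assignment and $\Lambda\ge1$ at its second. Request $e_0$, followed by a uniformly random one of $e_1,e_2$. Then $\mathrm{Opt}=2$, while every online algorithm pays at least $\Lambda/2$ in expectation. □

## 6 CONCLUDING THOUGHTS

Under (A1) and (A2), a company can learn provider quality while serving unknown demand, and stay within a product of two logarithms of the best policy that knows the demand. The algorithm needs only stopping problems for individual providers, coordinated by prices on clients.

Several questions remain. When elements repeat without limit and $d$ is superpolynomial in $n$, we do not know whether $\log(nd)$ can be replaced by $\log n$. Our reviews come only from the company's own assignments, so reviews arriving from outside customers need a further argument. It would also be interesting to apply the separation between published and observed information to facility location and network design with unknown service quality.
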